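# Surplus Sharing: Optimal One-Shot Aggregation for Distributed Multiple Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributed Benjamini-Hochberg (BH) method of Pournaderi and Xiang, each node sends two numbers and the center broadcasts one number computed from network-wide sums. We ask how much power this pattern of communication can guarantee under false discovery rate (FDR) control. We give a method with the same communication that controls the FDR in finite samples, even for heterogeneous alternatives. For concave alternative distributions and identifiable null proportions, its asymptotic power is within $1/4$ of the centralized oracle on every network, whereas the global BH procedure can fall short by arbitrarily close to $1$. In the large-sample model, no finite number of sums improves this guarantee. We also find the exact price of protection against doing worse than the no-communication method: if the power may never fall more than $h$ below that method, the optimal worst-case gap to the oracle is $\max\{1-\sqrt{2h},\,1/2\}^2$.

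## I. Introduction

The false discovery rate and the BH procedure [1] are standard tools of large-scale inference, and their behavior under mixture models is well understood [2]. When the hypotheses are spread over a network, one must also decide what the nodes should exchange. The QuTE algorithm [3] forwards the p-values themselves.

Our starting point is the much cheaper *proportion-matching* method of Pournaderi and Xiang [4], [5]. Each node reports its size and its estimated null proportion, the center broadcasts a function of the weighted average, and each node adjusts its BH level. Under a common alternative, this asymptotically reproduces the global BH procedure. The sample-and-forward method [6] has the same target. However, neither pooled nor separate testing is optimal for grouped hypotheses [7], [8]. Greedy aggregation [5] attains the optimal power among interval rules by transmitting about $\sqrt m$ counts for $m$ p-values, and variants with finite-sample FDR control appear in [9]. To our knowledge, no method with a bounded number of transmitted values has been shown to stay uniformly close to the oracle.

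A notable feature of [4] is that the center only needs *sums* over the nodes, and needs them once. Sums can be computed along a spanning tree with no growth in the number of values sent, or by secure aggregation. We therefore ask which quantities are the best ones to add up, and what they can guarantee. We obtain three answers.

- Adding up the nodes' unused error budgets and their estimated numbers of non-nulls guarantees asymptotic power $\Psi(\Pi^*)$, where $\Pi^*$ is the oracle power and
$$\Psi(x)=x^2\ \ (x\le 1/2),\qquad \Psi(x)=x-1/4\ \ (x\ge 1/2).$$
No finite number of sums improves this curve at any point (Theorems 1 and 2).
- We determine the exact tradeoff between the loss relative to the oracle and the loss relative to the no-communication method, the rival singled out in [4] (Theorem 3).
- We characterize all valid threshold rules based on the global null proportion. They are governed by one parameter, whose two extremes correspond to no communication and proportion matching. Every such rule can lose essentially all the power (Proposition 2).

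Several ingredients are borrowed. The oracle is that of [8], and the view of FDR control as a knapsack problem appears in [10]. Our confidence bounds follow [11]. The completion of the square in Lemma 1 is familiar from price-of-anarchy bounds [12], the maximum-volume basis in Lemma 2 is a standard device [13], and the folding of many counts into a few sums in Lemma 4 is in the spirit of [14].

Section II sets up the problem. Section III gives the algorithm and its guarantees, and Section IV proves optimality and the tradeoff. Section V makes the comparison with proportion matching.

## II. Background and Problem Settings

### A. Multiple Testing and False Discovery Rate Control

Suppose that $m_1$ of $m$ hypotheses are non-null, and that a procedure makes $R$ rejections, of which $V$ are false. We write
$$\mathrm{FDP}=\frac{V}{R\vee1},\qquad \mathrm{TDP}=\frac{R-V}{m_1\vee 1}.$$
Their expectations are the FDR and the power. The target level $\alpha\in(0,1)$ is fixed throughout, and p-values lie in $(0,1]$.

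### B. One-Shot Aggregation: Problem Setting

Each p-value independently belongs to node $i\in\{1,\dots,N\}$ with probability $q^{(i)}>0$, and then has distribution function
$$G_i(t)=r_0^{(i)}t+r_1^{(i)}F_i(t),\qquad r_1^{(i)}=1-r_0^{(i)}\in(0,1).$$
We call $\theta_i=(r_1^{(i)},F_i)$ the *type* of node $i$. A *network* is a finite list of weights and types. It is arbitrary, but stays fixed as $m\to\infty$.

**Assumption 1.** Each $F_i$ is continuous and concave on $[0,1]$, with $F_i(0)=0$ and $F_i'(1^-)=0$. The function $\alpha G_i(t)-r_0^{(i)}t$ has a unique maximizer.

The condition at $1$ makes $r_0^{(i)}$ consistently estimable, as is assumed in [4]. One-sided Gaussian tests satisfy Assumption 1. All networks below are understood to satisfy it.

In the large-sample model, a *rule* $\psi_i:[0,1]\to[0,1]$ gives the probability of rejecting a p-value at node $i$. The amounts of true and false discoveries are
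$$T_i=q^{(i)}r_1^{(i)}\int\psi_i\,dF_i,\qquad V_i=q^{(i)}r_0^{(i)}\int\psi_i\,dt .$$
The *balance* of the node is $\alpha T_i-(1-\alpha)V_i$. The rules are *valid* if the balances have a nonnegative sum, which says that $\sum_iV_i\le\alpha\sum_i(T_i+V_i)$. We call $W_i=q^{(i)}r_1^{(i)}$ the *signal* of node $i$. With $W=\sum_iW_i$, the power is $\Pi=\sum_iT_i/W$.

Thresholding at $t$ gives the concave balance
$$B_i(t)=q^{(i)}\big(\alpha G_i(t)-r_0^{(i)}t\big).$$
Define the *surplus* $S_i=\max_tB_i(t)\ge0$, and let $S=\sum_iS_i$. A node that may spend a budget $b\ge0$, counted from its maximal balance, has threshold and gain
$$t_i(b)=\max\{t:B_i(t)\ge S_i-b\},\qquad g_i(b)=W_iF_i(t_i(b)).$$
Both functions are continuous, concave, nondecreasing and eventually constant, and $0\le g_i\le W_i$.

Since $F_i$ is concave, replacing a rule by the threshold rule with the same $V_i$ cannot decrease $T_i$. The *oracle power*, meaning the largest power of any valid rules, is therefore the first of the two quantities
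$$\Pi^*=\frac1W\max\Big\{\sum_ig_i(b_i):b_i\ge0,\ \sum_ib_i\le S\Big\},\qquad \Pi_0=\frac1W\sum_ig_i(S_i).\tag{1}$$
The second is the power of the *no-communication method*, in which each node spends its own surplus. This corresponds to running BH at node $i$ at level $\alpha/r_0^{(i)}$.

**Definition 1.** A *$k$-sum protocol* has a fixed map $\phi$ from types to $\mathbb R^k$. The center broadcasts
$$z=\sum_iq^{(i)}\phi(\theta_i),$$
and node $i$ uses a rule determined by $(i,N,q^{(i)},\theta_i,z)$. The protocol is *valid* if its rules are valid on every network. Its *regret* and *harm* are the suprema, over all networks, of $\Pi^*-\Pi$ and $\Pi_0-\Pi$, respectively.

Thus each node is granted exact knowledge of its own type, and no regularity is required of $\phi$ or of the dependence on $z$. The limit of proportion matching is a 1-sum protocol with $\phi(\theta_i)=r_0^{(i)}$.

## III. Surplus-Sharing BH

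### A. Algorithm

Node $i$ holds $m^{(i)}$ p-values, of which $m_0^{(i)}$ are null and $R_i(t)$ are at most $t$. Fix $\gamma\in(0,\alpha)$ and define
$$\Delta_i=\sqrt{\tfrac12m^{(i)}\log(2N/\gamma)},\qquad \hat m_0^{(i)}=m^{(i)}\wedge\inf_{0\le\lambda<1}\frac{m^{(i)}-R_i(\lambda)+\Delta_i}{1-\lambda},$$
$$\hat B_i(t)=(\alpha-\gamma)R_i(t)-\hat m_0^{(i)}t-\Delta_i\mathbf 1\{t>0\}.$$
Here $\hat m_0^{(i)}$ is an upper confidence version of Storey's estimator [15]. The function $\hat B_i$ is upper semicontinuous on $[0,1]$, so the maxima below exist. The method has three steps.

1. **Report surplus and signal:** Node $i$ sends $\hat S_i=\max_t\hat B_i(t)$ and $\hat W_i=m^{(i)}-\hat m_0^{(i)}$.
2. **Compute the surplus per signal:** The center broadcasts $\hat\sigma=\sum_i\hat S_i/\sum_i\hat W_i$, taken to be $0$ if the denominator vanishes.
3. **Test locally:** Node $i$ sets $b_i=\hat\sigma\hat W_i$ and rejects its p-values up to
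$$\hat t_i(b_i)=\max\{t:\hat B_i(t)\ge\hat S_i-b_i\}.$$

**Remark 1.** Step 3 is a step-up test. It rejects the $\ell$ smallest local p-values, for the largest $\ell$ such that
$$\hat m_0^{(i)}P_{(\ell)}\le(\alpha-\gamma)\ell+b_i-\hat S_i-\Delta_i .$$
The broadcast thus shifts the local BH line, whereas in [4] it changes the slope.

### B. Finite-Sample FDR Control

**Proposition 1.** Suppose only that, given the node sizes and null labels, the null p-values within each node are i.i.d. uniform. For any data-dependent budgets $b_i\ge0$ with $\sum_ib_i\le\sum_i\hat S_i$, the thresholds $\hat t_i(b_i)$ give $\mathrm{FDR}\le\alpha$.

*Proof.* Let $V_i(t)$ count the null p-values at node $i$ that are at most $t$. For $n$ i.i.d. uniform variables, the Dvoretzky-Kiefer-Wolfowitz-Massart inequality [16] says that the count in $[0,t]$ differs from $nt$ by more than $\Delta$ for some $t$ with probability at most $2e^{-2\Delta^2/n}$. Hence, with probability at least $1-\gamma$,
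$$|V_i(t)-m_0^{(i)}t|\le\Delta_i\quad\text{for all } i \text{ and } t.$$
On this event, $m^{(i)}-R_i(\lambda)\ge m_0^{(i)}(1-\lambda)-\Delta_i$ for all $\lambda$, so $\hat m_0^{(i)}\ge m_0^{(i)}$. Consequently,
$$(\alpha-\gamma)R-V\ \ge\ \sum_i\hat B_i(\hat t_i(b_i))\ \ge\ \sum_i(\hat S_i-b_i)\ \ge\ 0 .$$
Thus $\mathrm{FDP}\le\alpha-\gamma$ outside an event of probability at most $\gamma$. ∎

### C. Asymptotic Power

**Lemma 1.** Let $u_i:[0,\infty)\to[0,U_i]$ be concave and nondecreasing, with $U=\sum_iU_i>0$. For all $f>0$, $a\in[0,1/2]$ and $x_i\ge0$,
$$\sum_iu_i(fU_i/U)\ \ge\ 2a\sum_iu_i(x_i)-\frac{a^2U}{f}\sum_ix_i .$$

*Proof.* Put $\sigma=f/U$. If $x_i\le\sigma U_i$, then $u_i(\sigma U_i)\ge u_i(x_i)\ge2au_i(x_i)$. Otherwise, concavity and $0\le u_i\le U_i$ give
$$u_i(\sigma U_i)\ge\frac{\sigma U_i}{x_i}u_i(x_i)\ge\frac{\sigma}{x_i}u_i(x_i)^2\ge2au_i(x_i)-\frac{a^2x_i}{\sigma}.$$
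Summing over $i$ proves the claim. ∎

**Theorem 1.** The budgets $b_i=SW_i/W$ define a valid 2-sum protocol with
$$\Pi\ge\Psi(\Pi^*)\ge\Pi^*-1/4$$
on every network. The algorithm of Section III-A has $\mathrm{FDR}\le\alpha$ for every $m$. If $\gamma\to0$ and $\log(1/\gamma)=o(m)$, it satisfies $\liminf_{m\to\infty}\mathrm{power}\ge\Psi(\Pi^*)$.

*Proof.* Each of $S_i$ and $W_i$ is $q^{(i)}$ times a function of $\theta_i$, and the budgets add up to $S$. This gives a valid 2-sum protocol. If $S=0$, then $\Pi=\Pi^*$. Otherwise, apply Lemma 1 with $u_i=g_i$, $U_i=W_i$, $f=S$, and with the oracle's budgets as $x_i$. We get $\Pi\ge2a\Pi^*-a^2$, which equals $\Psi(\Pi^*)$ at $a=\Pi^*\wedge\frac12$.

The FDR bound is Proposition 1. The same application of Lemma 1 to the empirical gains $\hat g_i$ of Lemma 5 in the appendix gives $\sum_i\hat g_i(b_i)/\sum_i\hat W_i\ge\Psi(\hat\Pi^*)$ for the budgets of Step 3. That lemma and the boundedness of the TDP complete the proof. ∎

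## IV. Limits of One-Shot Aggregation

### A. Optimality of the Power Guarantee

Fix $\vartheta\in(0,1)$ and let $F(t)=\min\{1,t/\vartheta\}$, the p-value distribution of a shifted exponential statistic. For $w>-\alpha$, $w\ne0$, let $\theta_w$ be the type with this alternative and
$$(1-\alpha)\vartheta\,r_0/r_1=w+\alpha .$$
At such a node, every rule has balance at most $-wT_i$, with equality for thresholds up to $\vartheta$. We call $w$ the *cost* of the node.

We specify networks by unnormalized signals: a node with signal $\mu$ has weight proportional to $\mu/r_1$. We measure $T_i$, $V_i$ and $S_i$ in the same units, which affects neither validity nor power.

The next lemma shows that a little background signal can hide a large change of costs from any finite set of sums.

**Lemma 2.** Fix a $k$-sum protocol and $\epsilon\in(0,1/2)$. There are costs $w_-,w,w_+\in(0,\alpha\epsilon]$ with $w_-\le\epsilon w$ and $w\le\epsilon w_+$, and a group of *background* nodes with positive costs and total signal $\epsilon$, for which the following holds.

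In any network containing the background, select other nodes of cost $w$ with total signal at most $1$. Change the cost of each to $w_-$ or $w_+$, keeping its signal. Then the signal within the background can be redistributed so that every unselected node outside the background keeps its rule.

*Proof.* For a cost $c$, let $\mathbf v(c)=(1,\,1/r_1,\,\phi(\theta_c)/r_1)\in\mathbb R^{k+2}$, where $r_1$ belongs to $\theta_c$. The vectors $\mathbf v(\alpha\epsilon^j)$, $1\le j\le n$, span a space of dimension $D\le k+2$. Among them, choose a basis $\mathbf v(w_1),\dots,\mathbf v(w_D)$ of maximal volume. By Cramer's rule, all $n$ vectors have coordinates in $[-1,1]^D$.

Partition this cube into boxes of side less than $\epsilon/(k+2)$. For large $n$, three of the vectors share a box. Call their costs $w_-<w<w_+$. Then
$$\mathbf v(w_\pm)-\mathbf v(w)=\sum_{l=1}^D\xi_l^\pm\,\mathbf v(w_l),\qquad|\xi_l^\pm|<\epsilon/D .$$
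The background consists of $D$ nodes with costs $w_l$ and signals $\epsilon/D$.

Suppose that total signals $\mu_\pm$ are switched to the costs $w_\pm$. Give background node $l$ the signal
$$\epsilon/D-\mu_-\xi_l^--\mu_+\xi_l^+>0 .$$
The signal-weighted sum of the vectors $\mathbf v$ over the selected and background nodes is unchanged. Hence so are the total signal, the normalizing constant of the weights, and $z$. Every remaining node therefore sees the same $(i,N,q^{(i)},\theta_i,z)$. ∎

**Theorem 2.** For every finite $k$, every valid $k$-sum protocol and every $x\in(0,1)$, there is a sequence of networks along which $\Pi^*\to x$ and $\limsup\Pi\le\Psi(x)$. All their nodes have the same, known alternative $F$. In particular, the minimax regret is exactly $1/4$ for every $k\ge2$.

*Proof.* By continuity of $\Psi$, it suffices to treat rational $x$. Put $a=x\wedge\frac12$, and choose $n$ such that $na$ and $nx$ are integers. Form a network from:

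- the background of Lemma 2;
- $n$ nodes of cost $w$, each with signal $1/n$;
- one donor node of cost $-\alpha/2$ and signal $2aw/\alpha\le\epsilon$.

The total surplus is $aw$. By validity, the $n$ nodes have $\sum T_i\le a$. Thus the $na$ of them with the smallest $T_i$ have $\sum T_i\le a^2$.

Keep these $na$ nodes. Switch $n(x-a)$ of the others to cost $w_-$, and the remaining $n(1-x)$ to cost $w_+$, adjusting the background as in Lemma 2. The kept nodes do not change their rules. By validity, the nodes of cost $w_+$ discover at most $aw/w_+\le\epsilon$. The protocol therefore discovers at most
$$a^2+(x-a)+3\epsilon=\Psi(x)+3\epsilon$$
in the new network.

By the same count, the oracle discovers at most $x+3\epsilon$. It also discovers at least $x-\epsilon$. Indeed, the whole signal $x-a$ switched to cost $w_-$ requires a budget of at most $a\epsilon w$, and the remaining budget buys at least $a(1-\epsilon)$ at cost $w$. The total signal lies in $[1,1+2\epsilon]$, so letting $\epsilon\to0$ proves the first claim. The last claim follows from $x=1/2$ and Theorem 1. ∎

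### B. The Tradeoff Between Regret and Harm

Sharing can take budget from a node that would have used it well. To limit the harm, we let the nodes give up only their least valuable spending. The next lemma decides how much to give up. In it, $H(f)$ represents the power lost by releasing a fraction $f$ of the total surplus.

**Lemma 3.** Let $0<h\le1/8$, $p\in[0,1)$ and $U=1-p$. Let $H:[0,1]\to[0,p]$ be continuous, convex and nondecreasing, with $H(0)=0$. There are $f\in(0,1]$ and $a\in[0,1/2]$ such that $H(f)\le h$ and, for all $v\in[0,1]$,
$$E(v):=H(f)-H(v)+(1-2a)U+a^2Uv/f\ \le\ (1-\sqrt{2h})^2 .$$

*Proof.* Let $f_1$ maximize $(U/4)\log f-H(f)$ on $(0,1]$. The first-order condition is
$$H(v)\ge H(f_1)+\frac{U}{4f_1}(v-f_1),\qquad v\in[0,1].\tag{2}$$
If $H(f_1)\le h$, take $f=f_1$ and $a=1/2$. Then $E(v)\le U/4\le(1-\sqrt{2h})^2$.

Otherwise, take $f\in(0,f_1)$ with $H(f)=h$, and write the right derivative of $H$ at $f$ as $d/f$. Convexity and (2) give $h\le d\le U/4$ and $h\le fp$. Set $a=\max\{\sqrt{2h},\sqrt{d/U}\}\le1/2$. Bounding $H$ below by its tangent at $f$ yields
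$$E(v)\le U(1-a)^2+(a^2U-d)(v/f-1).$$
If $d\ge2hU$, the last term vanishes and we are done. If $d<2hU$, then $a=\sqrt{2h}$, and we have $0<a^2U-d\le h(1-2p)$ and $0\le 1/f-1\le p/h-1$. The last term is then at most
$$(1-2p)(p-h)=p(1-\sqrt{2h})^2-(\sqrt2\,p-\sqrt h)^2 .$$
Since $U+p=1$, the bound follows. ∎

It remains to learn $H$ from finitely many sums. The difficulty is that the relevant slopes of $g_i$ are of order $W/S$, which the nodes do not know when they transmit. We handle this by folding all scales periodically, with weights that suppress the irrelevant ones.

**Lemma 4.** For $0<h\le1/8$ and $0<\epsilon\le1/2$, there is a valid protocol with $O(\epsilon^{-1}\log\epsilon^{-1})$ sums, harm at most $h+6\epsilon$, and regret at most $(1-\sqrt{2h})^2+6\epsilon$.

*Proof. Messages.* Let $\lambda_j=(1+\epsilon)^j$ for $j\in\mathbb Z$. Layer $j$ at node $i$ is the set
$$\{b\in(0,S_i):\lambda_j\le g_i'(b)<\lambda_{j+1}\},$$
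where $g_i'$ is the right derivative. Let $c_{ij}$ be its length, and let $c_j=\sum_ic_{ij}$. Put
$$M=1+\frac{2\log(1/\epsilon)}{\log(1+\epsilon)},\qquad\eta=\epsilon^2/M,$$
and let $L$ be the least integer with $(2/\epsilon)(1+\epsilon)^{-L/2}\le\eta$. Then $L=O(\epsilon^{-1}\log\epsilon^{-1})$. The sums are $S$, $W$, $\sum_ig_i(S_i)$ and
$$z_l=\sum_i\ \sum_{j\equiv l\ (\mathrm{mod}\ L)}\sqrt{\lambda_j}\,c_{ij},\qquad0\le l<L.$$
The series converge because $c_{ij}\le\min\{S_i,W_i/\lambda_j\}$. Each node's contribution is $q^{(i)}$ times a function of its type, as required.

If $S=0$ or $\Pi_0=1$, use $b_i=S_i$, which is optimal. Otherwise, rescale budgets and gains so that $S=W=1$. The rescaled $\lambda_j$ still have ratio $1+\epsilon$, and they and the rescaled $z_l$ are known to every node. In these units,
$$\sum_jc_j\le1,\qquad\sum_j\lambda_jc_j\le\Pi_0\le1.\tag{3}$$

*Decoding.* Let $J=\{j:\epsilon\le\lambda_j\le1/\epsilon\}$, so that $|J|\le M$. Fix $j\in J$, and let $j'\equiv j\pmod L$. The factor $\sqrt{\lambda_{j'}/\lambda_j}$ is at most $(1+\epsilon)^{-L/2}$ if $j'<j$, and at most $(\lambda_{j'}/\epsilon)(1+\epsilon)^{-L/2}$ if $j'>j$. By (3),
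$$0\le z_{j\bmod L}/\sqrt{\lambda_j}-c_j\le\eta .$$
Thus the known numbers $\check c_j=(z_{j\bmod L}/\sqrt{\lambda_j}-\eta)_+$ satisfy $\check c_j\le c_j$ and $\sum_J(c_j-\check c_j)\le\epsilon^2$. Define
$$H(v)=\min\Big\{\sum_J\lambda_j\check c_j(1-y_j):\ y\in[0,1]^J,\ \sum_J\check c_jy_j\le1-v\Big\}.$$
This function is piecewise linear, and by (3) it satisfies the hypotheses of Lemma 3 with $p=\Pi_0$. All nodes compute the same $f$ and $a$ from that lemma, and the same $y$ attaining $H(f)$.

*Allocation.* Let $U_i=W_i-g_i(S_i)$, so that $\sum_iU_i=U$. Node $i$ uses the budget
$$b_i=\frac{\kappa_i+fU_i/U}{1+2\epsilon},\qquad\text{where}\quad\kappa_i=\sum_Jy_jc_{ij}+\sum_{j:\lambda_j>1/\epsilon}c_{ij}\le S_i .$$
By (3), $\sum_i\kappa_i\le1-f+\epsilon^2+\epsilon$. Hence $\sum_ib_i\le1$, and the protocol is valid.

*Harm.* Since $g_i'$ is nonincreasing, its integral over $[0,\kappa_i]$ is at least its integral over the portions of the layers that define $\kappa_i$. Slopes below the layers in $J$ are at most $(1+\epsilon)\epsilon$. Therefore
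$$\Pi_0-\sum_ig_i(\kappa_i)\le(1+\epsilon)\Big(\sum_J\lambda_jc_j(1-y_j)+\epsilon\Big)\le(1+\epsilon)\big(H(f)+2\epsilon\big)\le H(f)+4\epsilon .$$
Put $u_i(x)=g_i(S_i+x)-g_i(S_i)\in[0,U_i]$. By concavity, $g_i(\kappa_i+x)\ge g_i(\kappa_i)+u_i(x)$, and dividing all budgets by $1+2\epsilon$ loses at most $2\epsilon$ of power. It follows that
$$\Pi\ge\Pi_0-H(f)+\sum_iu_i(fU_i/U)-6\epsilon .\tag{4}$$
Since $H(f)\le h$, this proves the bound on the harm.

*Regret.* Let $b_i^*$ be the oracle's budgets, and put $x_i=(b_i^*-S_i)_+$ and $v=\sum_ix_i$. The intervals $[0,b_i^*\wedge S_i]$ have total length at most $1-v$. Let $y_j^*$ be the fraction of the total length $c_j$ that they cover. Then $y^*$ is feasible in the definition of $H(v)$, and
$$\Pi_0-\sum_ig_i(b_i^*\wedge S_i)\ge\sum_J\lambda_jc_j(1-y_j^*)\ge H(v).$$
Thus $\Pi^*\le\Pi_0-H(v)+\sum_iu_i(x_i)$. Lemma 1 gives
$$\sum_iu_i(x_i)-\sum_iu_i(fU_i/U)\le(1-2a)U+a^2Uv/f .$$
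Together with (4), these bounds yield $\Pi^*-\Pi\le E(v)+6\epsilon$, and Lemma 3 finishes the proof. ∎

**Remark 2.** The bounds in this proof use only that $g_i:[0,\infty)\to[0,W_i]$ is continuous, concave and nondecreasing. The protocol can therefore be run on $(\hat g_i,\hat S_i,\hat W_i)$. By Proposition 1 and Lemma 5, it then controls the FDR for every $m$ and meets both power bounds asymptotically.

**Theorem 3.** For every $h\ge0$, the infimum of the regret over all valid protocols with finitely many sums and harm at most $h$ equals
$$\max\{1-\sqrt{2h},\ 1/2\}^2 .$$

*Proof.* For $h>0$, apply Lemma 4 with $(h\wedge\frac18)-6\epsilon$ in place of $h$, and let $\epsilon\to0$. For $h=0$, use the no-communication method. This proves the upper bound. For $h\ge1/8$, the lower bound is Theorem 2.

Now let $h<1/8$. Fix a valid protocol with harm at most $h$, and fix $p\in(0,1/2)$. To the background of Lemma 2 we add two nodes. Node 2 has cost $w$ and signal $1-p$. Put $S=(1-p)w$.

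The alternative distribution at node 1 is linear on two consecutive intervals and equals $1$ afterwards. The first interval carries signal $2S/\alpha\le2\epsilon$ at cost $-\alpha/2$. The second carries signal $p$ at cost $S/p$. Such a type exists: an interval of length $\ell$ and $F_1$-mass $\mu$ has cost $(1-\alpha)r_0\ell/(r_1\mu)-\alpha$, so the required lengths add up to less than $1$ when $r_1$ is small. The increasing costs make $F_1$ concave. Node 1 holds the entire surplus $S$, and without communication it discovers all of its signal.

First switch node 2 to cost $w_+$ as in Lemma 2, which leaves $T_1$ unchanged. In that network, validity gives $T_2\le S/w_+\le\epsilon$, and the total signal lies in $[1,1+3\epsilon]$. The bound on the harm gives $p-(T_1+2\epsilon)\le h(1+3\epsilon)$. Hence
$$y:=T_1-2\epsilon\ \ge\ p-h-5\epsilon .$$

Return to the network in which node 2 has cost $w$. The balance of node 1 is at most $S(1-y/p)$, so validity forces $T_2\le(1-p)(1-y/p)$. The protocol thus discovers at most
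$$T_1+T_2+\epsilon\le1-p-y(1-2p)/p+3\epsilon .$$
The oracle discovers at least $1-p$, by giving the whole surplus to node 2. Letting $\epsilon\to0$, we find that the regret is at least $(p-h)(1-2p)/p$. For $h>0$, this equals $(1-\sqrt{2h})^2$ at $p=\sqrt{h/2}$. For $h=0$, let $p\to0$. ∎

In particular, a valid protocol with finitely many sums that is never worse than the no-communication method has regret $1$.

## V. Comparison With Proportion Matching

We now return to the setting of [4], where the nodes share an alternative $F$ and learn only the global proportion. Fix $F$ and $\bar r=\sum_iq^{(i)}r_1^{(i)}<1-\alpha$, and suppose that a node with $r_1^{(i)}=r$ uses a threshold $t(r)$. Here $r$ ranges over the values allowed by Assumption 1, which are all but countably many. Define
$$\beta(r)=\frac{(1-\alpha)(1-r)}{\alpha r},\qquad\bar\beta=\beta(\bar r)>1,\qquad\bar t=\max\{t:F(t)\ge\bar\beta t\}.$$
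Then $\bar t$ is the large-sample global BH threshold at level $\alpha/(1-\bar r)$.

**Proposition 2.** The thresholds $t(\cdot)$ are valid on all networks with this $F$ and $\bar r$ if and only if there is an $s\in[0,\bar t]$ such that
$$F(t(r))\ \ge\ \bar\beta s+\beta(r)\,(t(r)-s)\qquad\text{for all } r.\tag{5}$$

*Proof.* Let $e(r)=(1-\alpha)(1-r)t(r)-\alpha rF(t(r))$. Validity means that $\sum_iq^{(i)}e(r_1^{(i)})\le0$, and (5) is equivalent to
$$e(r)\le(1-\alpha)\,s\,(1-r/\bar r).\tag{6}$$
Averaging (6) over the nodes proves sufficiency.

Conversely, validity on two-node networks gives $e(r)/(\bar r-r)\le e(r')/(\bar r-r')$ whenever $r<\bar r<r'$. Choose $(1-\alpha)s/\bar r$ between the supremum of the left side and the infimum of the right side. This gives (6) for $r\ne\bar r$, and the one-node network handles $r=\bar r$. Since $e(r)\ge-\alpha r$, letting $r\to0$ shows that $s\ge0$.

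Suppose that $s>\bar t$. Then some line of nonnegative slope through $(s,\bar\beta s)$ lies strictly above $F$ on $[0,1]$. For $s<1$, shift a tangent at $s$ upward, and for $s\ge1$, take the horizontal line. By compactness, slightly larger slopes have the same property. One of them is $\beta(r)$ for an allowed $r$, which contradicts (5). ∎

In (5), the local BH line pivots about a point of the global BH line. The endpoint $s=0$ gives the no-communication constraint. The endpoint $s=\bar t$ admits $t(r)\equiv\bar t$, which is proportion matching at level $\alpha/(1-\bar r)$.

**Example 1 (Regret of proportion-based rules).** Take a node with signal $\epsilon$ and cost $-\alpha/2$, and a node with signal $1-\epsilon$ and cost $\epsilon\alpha/(2-4\epsilon)$. The signal-weighted average cost is positive, so $\bar\beta>1/\vartheta$ and $\bar t=0$. Global BH has power $0$. Proposition 2 forces $s=0$, so every valid rule of this section has power at most $\Pi_0=\epsilon$. Yet $\Pi^*=1-\epsilon$.

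**Example 2 (A numerical case).** Let $\alpha=0.2$ and $F(t)=\min\{1,100t\}$. Three nodes hold $10\%$, $80\%$ and $10\%$ of the non-nulls, with $5$, $27$ and $1000$ nulls per non-null. Their costs are $-0.16$, $0.016$ and $7.8$, and $S/W=0.016$. Direct calculation gives the following limiting powers.

| Global BH / proportion matching | No communication | Surplus sharing | Oracle |
|:---:|:---:|:---:|:---:|
| $0$ | $0.1$ | $0.9002$ | $0.9004$ |

## VI. Discussion

Two sums already give the best worst-case power available from one round of additive aggregation. Further sums cannot lower the regret below $1/4$, but they can bring the harm down toward $1/8$ at a negligible increase in regret. Any smaller harm has the price given in Theorem 3.

These are worst-case statements, and on a particular network either existing method may outperform surplus sharing. The lower bounds concern the large-sample model of Definition 1. Their hard networks contain hypotheses whose local false discovery rates are very close to $\alpha$, increasingly so as $k$ grows. They do not cover a second round, a randomized message map, or a center that reads the messages separately. Sharp constants for those settings, and for a fixed tolerance in the FDR level, remain open.

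## Appendix

The following lemma transfers bounds from the large-sample model to the data-driven procedures. It requires no continuity of the budgets as functions of the messages.

**Lemma 5.** Let Assumption 1 hold, with $\gamma\to0$ and $\log(1/\gamma)=o(m)$. Node $i$ can compute a continuous, concave, nondecreasing function $\hat g_i:[0,\infty)\to[0,\hat W_i]$ with the following properties. If $\hat\Pi^*$ and $\hat\Pi_0$ are defined by (1) from $(\hat g_i,\hat S_i,\hat W_i)$, then $\hat\Pi^*\to\Pi^*$ and $\hat\Pi_0\to\Pi_0$ in probability. For any data-dependent budgets $b_i\ge0$, the thresholds $\hat t_i(b_i)$ satisfy
$$\mathrm{TDP}-\sum_i\hat g_i(b_i)\Big/\sum_i\hat W_i\to0\quad\text{in probability}.$$

*Proof.* All limits are in probability. By the Glivenko-Cantelli theorem, $R_i/m\to q^{(i)}G_i$ uniformly. The proof of Proposition 1 shows that $\hat m_0^{(i)}\ge m_0^{(i)}$ with probability tending to one. For each fixed $\lambda<1$,
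$$\hat m_0^{(i)}/m\le q^{(i)}\frac{1-G_i(\lambda)}{1-\lambda}+o_P(1).$$
Letting $\lambda\to1$ and using $F_i'(1^-)=0$, we get $\hat m_0^{(i)}/m\to q^{(i)}r_0^{(i)}$. Hence $\hat W_i/m\to W_i$, and
$$|\hat S_i/m-S_i|\le\zeta:=\sup_t|\hat B_i(t)/m-B_i(t)|\to0 .$$

For $b\ge2\zeta$, the definitions give
$$t_i(b-2\zeta)\le\hat t_i(mb)\le t_i(b+2\zeta).$$
For $b<2\zeta$, both $\hat t_i(mb)$ and $t_i(b)$ lie in $\{t:B_i(t)\ge S_i-4\zeta\}$, whose diameter tends to zero because the maximizer is unique. Since $t_i$ is uniformly continuous, $\sup_{b\ge0}|\hat t_i(mb)-t_i(b)|\to0$.

After division by $m$, both the number of non-null p-values up to $t$ at node $i$ and the statistic $R_i(t)-\hat m_0^{(i)}t$ converge uniformly to $W_iF_i(t)$. At $t=\hat t_i(mb)$, both therefore converge to $g_i(b)$, uniformly in $b$.

Take the infimum of all nondecreasing affine majorants of
$$b\mapsto\big(R_i(\hat t_i(b))-\hat m_0^{(i)}\hat t_i(b)\big)_+,$$
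and let $\hat g_i$ be its minimum with $\hat W_i$. This function is concave, nondecreasing and upper semicontinuous, hence continuous on $[0,\infty)$. The majorant operation preserves order, commutes with adding constants, and fixes $g_i$. Since also $g_i\le W_i$, we obtain
$$\sup_{b\ge0}|\hat g_i(mb)/m-g_i(b)|\to0 .$$
This proves the statement about the TDP. The convergence of $\hat\Pi^*$ and $\hat\Pi_0$ follows from the same limit, the convergence of $\hat S_i/m$ and $\hat W_i/m$, and the uniform continuity of the $g_i$. ∎
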